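# Size Generalization from Graph-Level Labels: Local Coverage and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks are often trained on small graphs, with one label per graph, and then applied to much larger ones. This is known to fail when the test graphs contain local patterns absent from training. We study the converse: is it enough that the patterns are covered? For message-passing networks with sum readout, trained on sparse inhomogeneous random graphs, we show that it is. Given $m$ graphs of mean size $n$, least squares over a class $\mathcal F$ has squared per-vertex error $O(C\log|\mathcal F|/(mn))$ on every test distribution whose pattern frequencies are at most $C$ times those of training. The test graphs may have any size and any global structure. The hidden factor and the required $n$ are polynomial in the size of the receptive field, and the rate is optimal even for learners that see a label at every vertex. We also show that coverage is not enough in general: if one bit of each vertex's type is hidden, graph-level labels can require exponentially more data than vertex-level labels. The proofs carry a credit-assignment technique from outcome-based reinforcement learning over to graphs.

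## 1 Introduction

A message-passing network with sum readout assigns a number to each vertex, based on the *pattern* it sees within $L$ hops, and adds these numbers up. The same weights apply to graphs of every size. Since labels for large graphs are expensive, one would like to train on small graphs only.

Yehudai et al. (2021) identified an obstruction. If the test graphs contain patterns that training never produces, then some networks fit the training distribution perfectly and fail on the test graphs. With a label at every vertex the converse is immediate: if no pattern is more than $C$ times as frequent at test time, the error grows by a factor of at most $C$.

With one label per graph, that argument breaks down. The learner sees only a sum, in which large errors at individual vertices may cancel. The cancellation need not survive when the same patterns are assembled differently. A change of measure on whole graphs does not help either, because large test graphs have negligible probability under training. This leaves the following question:

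> *When does coverage of local patterns suffice for generalization from graph-level labels?*

The question is a concrete case of Challenge III.4 of Morris et al. (2024), which asks for conditions on the training and test graphs that allow extrapolation. Transferability theorems compare graphs that approach a common limit (Ruiz et al., 2020; Le and Jegelka, 2023; Levin et al., 2025). The bound of Chuang and Jegelka (2022) allows a shift, but pays a transport distance that does not shrink with more data. We know of no earlier guarantee for general function classes whose error vanishes under pattern coverage alone. Our results are as follows.

1. **Coverage suffices for inhomogeneous random training graphs.** Every least-squares solution has test error $O(C\log|\mathcal F|/(mn))$, up to a factor polynomial in the receptive field (Theorem 1). The training size $n$ need not grow with the test size, the accuracy, or $C$. The rate is optimal even with vertex-level labels (Proposition 5).

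2. **Training error controls test error for any network.** We prove a change-of-measure inequality that holds however the network was trained (Theorem 2). For large training graphs of mean degree at most $d$, its constant is $(1+d)C$ at every depth. This is tight within a factor of two (Theorem 3).

3. **Hidden types separate the two kinds of supervision.** If the vertex types that generate the edges are only partly observed, the guarantees hold with an extra factor exponential in the receptive field (Theorem 4). An exponential loss is unavoidable, even with one hidden bit, two hypotheses, and $C=3$ (Theorem 6).

The main idea comes from Chen, Jia, Rakhlin and Xie (2025), who build on Jia et al. (2025). In their setting only the total reward of a trajectory is observed. They shift the per-step errors by the value function of a reference policy, which preserves every total. They then bound the shifted errors using hybrid trajectories that follow a given prefix and continue with the reference policy.

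A graph has no time order, and our learner cannot choose its data. We replace the value function by an antisymmetric flow along edges, defined by continuing a pattern with a reference branching process. We then show that a random training graph already contains the required hybrids, at linearly many separate places.

## 2 Preliminaries

**Graphs and patterns.** Graphs are finite and simple, and each vertex $v$ has a feature $x_v$ in a countable set $\mathcal X$. We write $|G|$ for the number of vertices. Rooted trees carry features and are taken up to isomorphism. The truncation of a tree $t$ at depth $r$ is $t|_r$, and $\deg t$ is the degree of its root.

Fix a depth $L\ge1$. A *pattern* is a finite rooted tree of depth at most $L$. The pattern $T(G,v)$ of a vertex is the tree of non-backtracking walks of length at most $L$ from $v$, each labeled by the feature of its endpoint. It carries the same information as $L$ rounds of color refinement (Krebs and Verbitsky, 2015). Hence every $L$-layer message-passing network with sum readout has the form
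$$S_f(G):=\sum_{v\in G}f(T(G,v))$$
for a real function $f$ on patterns. We use nothing else about the architecture.

**Training distribution.** Let $\rho$ be a distribution on $\mathcal X$, let $d\ge1$, and let $\kappa:\mathcal X^2\to[0,d]$ be symmetric. A graph $G\sim P_n$ has $\mathrm{Poisson}(n)$ vertices with independent features from $\rho$. Each pair $u,v$ is joined independently with probability $\kappa(x_u,x_v)/n$. This is the inhomogeneous random graph of Bollobás et al. (2007), and constant $\kappa$ gives Erdős–Rényi graphs. The learner need not know $\rho$ or $\kappa$.

Let $\mathbf t_x$ be the branching tree with root feature $x$, in which a vertex with feature $x'$ has $\mathrm{Poisson}(\kappa(x',y)\rho(y))$ children with feature $y$, independently over $y$. Let $\mathbf t$ be this tree with $x\sim\rho$, and let $\mu_r$ be the law of $\mathbf t|_r$. The *training pattern law* is $\mu:=\mu_L$. Lemma 8 relates it to the frequencies in $P_n$.

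**Test distribution and coverage.** Let $Q$ be any distribution on nonempty graphs. Let $\nu_Q$ be the law of $T(G,v)$ for $G\sim Q$ and a uniform vertex $v$. The risk of an error function $g$ is
$$R_Q(g):=\mathbb E_{G\sim Q}\big[(S_g(G)/|G|)^2\big].$$

**Definition 1 (Local coverage).** A pattern $t$ is *$(C,K)$-covered* if $|t|\le K$ and $\nu_Q(t)\le C\mu(t)$. The uncovered weight is
$$U_Q(C,K):=\sum_{t\text{ not covered}}\nu_Q(t)\,|t|^4 .$$

The parameter $K$ measures the receptive field. Throughout, we take $K\ge(2d)^{2L+2}$, so in particular $K\ge16d^2$. The main case of interest is $U_Q(C,K)=0$.

**Function approximation.** The learner has a finite class $\mathcal F$ of $[0,1]$-valued functions on patterns. For networks with $p$ parameters of $b$ bits each, $\log|\mathcal F|\le pb$.

**Assumption 1 (Realizability).** The graphs $G_1,\dots,G_m\sim P_n$ are independent, and $y_i=S_{f^\star}(G_i)+\xi_i$ for some $f^\star\in\mathcal F$. Given the graphs, the $\xi_i$ are independent, centered and $\sigma$-sub-Gaussian.

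## 3 Sample-Efficient Generalization from Graph-Level Labels

### 3.1 Main Result

**Algorithm.** We analyze ordinary least squares,
$$\hat f\in\arg\min_{f\in\mathcal F}\sum_{i=1}^m\big(S_f(G_i)-y_i\big)^2 .$$
It uses no regularization and no information about the test graphs.

**Theoretical analysis.**

**Theorem 1.** *Let $\delta\in(0,1)$. Suppose that Assumption 1 holds, $n\ge K^7$, and $m\ge10^4\log(2|\mathcal F|/\delta)$. With probability at least $1-\delta$, every least-squares solution satisfies, simultaneously for all $Q$ and $C$,*
$$R_Q(\hat f-f^\star)\le c\,K^8(\sigma^2+K^6)\cdot\frac{C\log(2|\mathcal F|/\delta)}{mn}+U_Q(C,K),$$
*where $c$ is an absolute constant.*

The denominator is the expected number of training *vertices*, although only $m$ labels are observed. The bound does not involve the number of possible patterns, which may be infinite.

For example, train on featureless Erdős–Rényi graphs. Graphs of maximum degree $\Delta$ have finitely many patterns, all with positive probability under $\mu$. So there are $C$ and $K$, depending only on $(d,\Delta,L)$, for which the bound holds with $U_Q=0$ on every individual such graph. This includes arbitrarily large grids and graphs full of triangles.

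A companion inequality applies to any network, however it was obtained.

**Theorem 2 (Change of graph measure).** *Let $n\ge K^7$. For every pattern function $g$ with $|g|\le1$, and all $Q$ and $C$,*
$$R_Q(g)\le64K^8\,C\cdot\frac{\operatorname{Var}_{P_n}(S_g)}{n}+U_Q(C,K).$$

Both theorems are proved in Appendix C.

**Remark 1.** One cannot prove these results by showing that $\hat f$ is close to $f^\star$ at individual vertices. If $\phi$ is antisymmetric, the function $g(T(G,v))=\sum_{u\sim v}\phi(x_v,x_u)$ sums to zero on every graph. We show that flows of this kind, with $\phi$ allowed to look $L-1$ steps deep, account for all the cancellation that random training graphs can conceal. Such flows also cancel on the test graphs.

### 3.2 A Depth-Free Constant for Large Training Graphs

The powers of $K$ in Theorem 2 disappear as the training size grows.

**Theorem 3.** *Suppose that $|g(t)|\le B(1+\deg t)$ for some $B$, and that $\nu_Q\le C\mu$. Then the following limit exists, and*
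$$R_Q(g)\le(1+d)\,C\cdot\lim_{n\to\infty}\frac{\operatorname{Var}_{P_n}(S_g)}{n}.$$
*The factor $1+d$ cannot be replaced by any number smaller than $1+d/2$.*

The proof is in Appendix D. Vertex-level supervision gives the factor $C$. In this limit, observing only the sum therefore costs at most a further factor $1+d$.

## 4 Partially Observed Features

In many graph models, edges depend on latent types that the network does not see. Suppose that the network sees only $o(x_v)$, for some map $o$. Test graphs, patterns and hypotheses now refer to observed features, and $\mu$ denotes the law of the observed pattern.

**Theorem 4.** *With partially observed features, Theorems 1 and 2 hold after multiplying the first term of each bound by $e^{dK}$.*

The proof is in Appendix E. The reference continuation of a pattern must be determined by what the pattern shows. When types are hidden we use the empty continuation, which can be exponentially rare in training.

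## 5 Lower Bounds

For fixed $K$ and $\sigma$, the rate in Theorem 1 cannot be improved, even with stronger supervision. Here a learner may output any function $F$ on graphs, and its risk is $\mathbb E_Q[((F-S_{f^\star})/|G|)^2]$.

**Proposition 5.** *Let $C\ge1$, and let $k$ be a positive integer with $Ck\le mn$. There is an instance with $|\mathcal F|=2^k$ and $U_Q(C,K)=0$ on which every learner has expected risk at least $Ck/(4e\,mn)$ for some target. This holds even if it observes $f^\star(T(G_i,v))$ at every training vertex.*

With observed types, the two kinds of supervision thus have the same minimax rate once $m\gtrsim\log|\mathcal F|$, up to factors polynomial in $K$ and $\sigma$. This raises a second question:

> *Under local coverage, are graph-level labels always polynomially equivalent to vertex-level labels?*

They are not.

**Theorem 6.** *Let $L\ge2$ and $\lambda\ge\max\{L,13\}$ be integers, and let $K=(4\lambda)^{4L+4}$. There are a training model with one hidden bit per vertex and $(2d)^{2L+2}\le K$, a test distribution with $U_Q(3,K)=0$, and a class with $|\mathcal F|=2$, such that the following hold for noiseless labels and every $n\ge K^7$.*

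*(a) With vertex-level labels, $O(L^2\log(2/\delta))$ graphs identify the target with probability $1-\delta$.*

*(b) With graph-level labels, a learner whose risk is below $(1000L)^{-2}$ with probability greater than $3/4$, for both targets, needs*
$$mn\ge\tfrac12\exp\big(K^{1/12}/4\big).$$

Both results are proved in Appendix F. Together, Theorems 4 and 6 show that the worst-case cost of hidden types is $\exp(K^{\Theta(1)})$.

**Remark 2.** The additive readout is also needed. Take $\kappa=0$ and uniform features in $\{0,1\}$, and let $\bar x$ be the mean feature of a graph. By a Chernoff bound, the labels $0$ and $\mathrm{ReLU}(\bar x-3/4)$ differ with probability $e^{-\Omega(n)}$ under $P_n$. They differ by $1/4$ on every edgeless graph whose features are all one, although such graphs have $C=2$. This is the concentration effect studied by Adam-Day et al. (2023).

## 6 Conclusion

For sum-readout networks trained on inhomogeneous random graphs, coverage of local patterns suffices for generalization to arbitrary test graphs, at the same rate as with vertex-level labels. Hidden types can make the cost exponential, and so can a nonlinear readout.

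Our guarantees are statistical and do not address how to solve the least-squares problem. The exponents of $K$ are not optimized. The proofs use the $\sqrt n$ fluctuations of the training size, so we have not treated training sets whose graphs all have exactly the same size. Training distributions with many short cycles also remain open.

## A More Related Works

Recent *generalization bounds for sparse graphs* allow unbounded graph sizes when training and test graphs share a distribution (Amran et al., 2026; Le and Weber, 2026). Xu et al. (2021) and Wittig et al. (2026) study extrapolation for algorithmic tasks, using the structure of the target and the network. Ananth and Yue (2026) describe failures of additive interatomic potentials on structures whose local environments differ from those of training.

For *additive models under distribution shift*, Dong and Ma (2023) prove extrapolation from overlapping marginals when the summands depend on disjoint coordinates. Their bounds require a spectral condition, and they observe that a source distribution with two separate clusters is an obstruction. Theorem 6 builds a related obstruction inside a graph.

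Several *tools* in our proofs are classical. Reward shaping is due to Ng et al. (1999). The cancellation of antisymmetric flows is the mass transport principle (Aldous and Lyons, 2007). The "vertex terms minus edge terms" form of (5) and (7) comes from the cavity method (Mézard and Montanari, 2009), and our choice of (7) was guided by the entropy formula of Bordenave and Caputo (2015). Lower bounds on a variance through local insertions are standard in stochastic geometry (Penrose and Yukich, 2001; Last et al., 2016). Proposition 10 is a version for sparse graphs that is uniform over pattern functions and survives truncation.

## B Technical Tools

We use the *Mecke formula* (Last and Penrose, 2017, Chapter 4). For a Poisson process $\mathcal P$ with finite intensity measure $\pi$, and $\varphi\ge0$,
$$\mathbb E\sum_{\text{distinct }z_1,\dots,z_s\in\mathcal P}\varphi(z_1,\dots,z_s;\mathcal P)=\int\mathbb E\,\varphi\Big(z_1,\dots,z_s;\mathcal P+\sum_i\delta_{z_i}\Big)\,d\pi^{s}.$$
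Let $\mathbf t^u$ be the subtree of $\mathbf t$ at a child $u$ of the root. Applied to these subtrees, the formula gives
$$\mathbb E\sum_u\varphi(\mathbf t-\mathbf t^u,\mathbf t^u)=\sum_{x,y}\rho(x)\kappa(x,y)\rho(y)\,\mathbb E\,\varphi(\mathbf t_x,\mathbf t'_y),\tag{1}$$
where $\mathbf t_x$ and $\mathbf t'_y$ are independent.

The *gain* of a rooted tree is
$$\Psi_g(t):=S_g(t)-S_g(t-\text{root}).$$

**Lemma 7 (Locality).** *If the radius-$2L$ ball around $z$ in $G$ induces a tree $t$, then $S_g(G)-S_g(G-z)=\Psi_g(t)$. In particular, $\Psi_g(t)=\Psi_g(t|_{2L})$ for every finite tree.*

*Proof.* Deleting $z$ changes only the patterns of vertices within distance $L$ of $z$. Walks of length at most $L$ from those vertices stay in the ball. ∎

For infinite trees we define $\Psi_g(t):=\Psi_g(t|_{2L})$.

Let $t_1,\dots,t_q$ be rooted trees of depth at most $r$. An *occurrence* is an ordered $q$-tuple of vertices whose radius-$r$ balls together induce a forest with $q$ components, the $i$th being a copy of $t_i$ rooted at the $i$th vertex.

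**Lemma 8 (Counting).** *Let $0\le\eta\le1$. Draw a graph as in $P_n$, with the same edge probabilities but $\mathrm{Poisson}((1+\eta)n)$ vertices. If the trees have $s$ vertices in total and $sd\le n$, the expected number of occurrences is $\theta\,((1+\eta)n)^q\prod_i\mu_r(t_i)$, where*
$$1-\eta sd-\frac{s^2d}{n}\le\theta\le\exp\Big(\eta s+\frac{s^2d^2}{n}\Big).$$

*Proof.* Let $I$ be the set of forest vertices of depth less than $r$. Put
$$\Lambda=\sum_{u\in I}\sum_y\kappa(x_u,y)\rho(y),\qquad\gamma=\sum_y\rho(y)\Big[1-\prod_{u\in I}\Big(1-\frac{\kappa(x_u,y)}n\Big)\Big].$$
Let $Z=\prod_v\rho(x_v)\prod_{\text{edges}}\kappa\big/\prod_i|\mathrm{Aut}(t_i)|$. Multiplying Poisson probabilities gives $\prod_i\mu_r(t_i)=Ze^{-\Lambda}$.

An occurrence is an induced copy of the forest with no outside neighbor of $I$. The forest has $s-q$ edges, so the Mecke formula gives the expected count
$$((1+\eta)n)^s\,n^{-(s-q)}\,Z\,e^{-(1+\eta)n\gamma}\prod_{\text{non-edges}}(1-\kappa/n).$$
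Hence
$$\theta=(1+\eta)^{s-q}\,e^{\Lambda-(1+\eta)n\gamma}\prod_{\text{non-edges}}(1-\kappa/n).$$
The claim follows from $\Lambda\le sd$ and the Bonferroni bounds $\Lambda-s^2d^2/(2n)\le n\gamma\le\Lambda$. ∎

The same calculation describes the graph around an occurrence. The remaining vertices form a Poisson process thinned by the requirement of having no edge to $I$. Their edges to one another and to the depth-$r$ vertices have the usual independent law.

## C Proofs for Section 3.1

Put $M=K^3$, and define
$$H_g(t):=\Psi_g(t)^2\,\mathbf 1\{t|_{2L}\text{ has at most }M\text{ vertices}\},\qquad V_g:=\mathbb E\,H_g(\mathbf t).$$

### C.1 Proof of Theorems 1 and 2

The first proposition replaces $g$ by a function that has the same sums and is small whenever the gains are small.

**Proposition 9 (Reshaping).** *For each $x$, let $\mathcal E_x$ be a set of trees with at most $K^2$ vertices such that $\mathbb P(\mathbf t_x|_{L+1}\in\mathcal E_x)^K\ge1/\beta$. For every $g$ with $|g|\le1$ there is a pattern function $\tilde g$ such that:*

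*(a) $S_{\tilde g}(G)=S_g(G)$ for every graph $G$;*

*(b) $|\tilde g(t)|\le|t|^2$ for every pattern $t$;*

*(c) $\mathbb E_{t\sim\mu}[\tilde g(t)^2\mathbf 1\{|t|\le K\}]\le\beta K^4V_g$.*

We can always take $\beta=2$. The expected size of $\mathbf t_x|_{L+1}$ is at most $(L+2)d^{L+1}\le(2d)^{L+1}\le\sqrt K$. By Markov's inequality, its size exceeds $K^2$ with probability at most $1/(4K)$, and $(1-1/(4K))^K\ge1/2$.

The second proposition shows that the gains are visible in graph-level labels.

**Proposition 10 (Anti-concentration).** *Let $n\ge K^7$, $|g|\le1$ and $\tau\ge M$. Under $P_n$,*
$$\operatorname{Var}(S_g)\ge\frac{nV_g}{32K^4},\qquad\mathbb E\min\{\tau^2,S_g^2\}\ge\frac1{480}\min\Big\{\tau^2,\frac{nV_g}{32K^4}\Big\}.$$

**Proof of Theorem 2.** Proposition 9(a) and Jensen's inequality give $R_Q(g)\le\mathbb E_{\nu_Q}\tilde g^2$. Apply (c) to the covered patterns and (b) to the others to get
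$$R_Q(g)\le C\beta K^4V_g+U_Q(C,K).\tag{2}$$
Take $\beta=2$ and use the first bound of Proposition 10. ∎

**Proof of Theorem 1.** Let $\iota=\log(2|\mathcal F|/\delta)$ and $\hat g=\hat f-f^\star$. For $g\in\mathcal F-f^\star$, write $\|g\|^2=\sum_iS_g(G_i)^2$.

Optimality of $\hat f$ gives $\|\hat g\|^2\le2\sum_i\xi_iS_{\hat g}(G_i)$. Given the graphs, a fixed $g$ satisfies this inequality with probability at most $\exp(-\|g\|^2/(8\sigma^2))$. A union bound shows that $\|\hat g\|^2\le8\sigma^2\iota$ with probability at least $1-\delta/2$. If $\sigma=0$, this holds surely.

Let $\tau^2=\sigma^2+K^6$ and $X_g=\min\{1,S_g^2/\tau^2\}$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mathbb Ee^{-X_g}\le e^{-\mathbb EX_g/2}$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$,
$$\frac m2\,\mathbb EX_g\le\sum_iX_g(G_i)+\iota\qquad\text{for all }g\in\mathcal F-f^\star.$$
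On both events, $\mathbb E_{G\sim P_n}X_{\hat g}(G)\le18\iota/m$. Proposition 10 then gives
$$\min\Big\{1,\frac{nV_{\hat g}}{32K^4\tau^2}\Big\}\le\frac{8640\,\iota}m<1.$$
Therefore $V_{\hat g}\le32\cdot8640\,K^4\tau^2\iota/(mn)$. Neither event depends on $Q$ or $C$. Substituting into (2) with $\beta=2$ completes the proof. ∎

### C.2 Proof of Proposition 9

**Reference continuations.** A *half-pattern* is a finite rooted tree of depth at most $L-1$. We use the letters $a,b$ for half-patterns and $t$ for patterns. The *boundary* of a pattern consists of its vertices at depth $L$. The boundary of a half-pattern consists of its vertices at depth $L-1$.

A hat, as in $\hat t$ or $\hat a$, denotes the tree obtained by growing an independent copy of $\mathbf t_x$ from each boundary vertex with feature $x$. A superscript $+$ denotes the same operation using $\mathbf t_x|_{L+1}$ conditioned on $\mathcal E_x$. The tree $a\oplus b$ is formed by making the root of $b$ a child of the root of $a$.

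**The flow.** Define
$$A(a,b):=\mathbb E\sum_{v\in b^+}\big[g(T(a\oplus b^+,v))-g(T(b^+,v))\big].$$
This quantity plays the role of the reference value function in Chen et al. (2025). A vertex of $b^+$ sees the other side of the new edge only to depth $L-1$. So the value is unchanged if $a$ is replaced by any tree whose truncation at depth $L-1$ is $a$.

For a pattern $t$ and a child $u$ of its root, let $b_u$ be the subtree at $u$, and let $a_u=(t-b_u)|_{L-1}$. Set
$$\tilde g(t):=g(t)+\frac12\sum_u\big[A(a_u,b_u)-A(b_u,a_u)\big].$$

**Proof of (a).** Consider an edge $\{v,u\}$ of any graph. In $T(G,v)$, the tree $b_u$ consists of the non-backtracking walks of length at most $L-1$ from $u$ whose first step avoids $v$. The tree $a_u$ consists of those from $v$ whose first step avoids $u$. In $T(G,u)$ the same two trees appear in the opposite order. The two corrections for this edge therefore cancel.

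**Proof of (b).** Only vertices of $b$ contribute to $A(a,b)$, so $|A(a,b)|\le2|b|$. Since $|a_u|+|b_u|\le|t|$, we get $|\tilde g(t)|\le1+(|t|-1)|t|\le|t|^2$.

**Proof of (c).** Deleting the root of $t^+$ leaves the branches $b_u^+$. Hence
$$\mathbb E\,\Psi_g(t^+)=g(t)+\sum_uA(a_u,b_u).\tag{3}$$
Also, $\Psi_g(a^+\oplus b^+)-\Psi_g(a^+)=S_g(a^+\oplus b^+)-S_g(a^+)-S_g(b^+)$. Splitting the right side between the two sides of the edge gives
$$\mathbb E\big[\Psi_g(a^+\oplus b^+)-\Psi_g(a^+)\big]=A(a,b)+A(b,a).\tag{4}$$
Together, (3) and (4) express $\tilde g$ through the gains of hybrid trees:
$$\tilde g(t)=\mathbb E\,\Psi_g(t^+)-\frac12\sum_u\mathbb E\big[\Psi_g(a_u^+\oplus b_u^+)-\Psi_g(a_u^+)\big].\tag{5}$$

Suppose that $|t|\le K$. Each tree in (5) then has at most $K\cdot K^2=M$ vertices, so its squared gain equals $H_g$. Each uses at most $K$ continuations, so removing their conditioning costs a factor of at most $\beta$. The continuations start at depth at least $L-1$ and run for $L+1$ generations, while $H_g$ depends only on the truncation at depth $2L$. We may therefore also let them run forever. By the Cauchy–Schwarz and Jensen inequalities,
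$$\tilde g(t)^2\le\beta\,\mathbb E\Big[3H_g(\hat t)+\frac{3K}4\sum_u\big(H_g(\hat a_u\oplus\hat b_u)+H_g(\hat a_u)\big)\Big].$$

Now average the right side over all $t\sim\mu$. Truncating a branching tree and regrowing it preserves its law, so $\mathbb EH_g(\hat t)=V_g$. For the same reason, applying (1) once in each direction gives
$$\mathbb E\sum_uH_g(\hat a_u\oplus\hat b_u)=\sum_{x,y}\rho(x)\kappa(x,y)\rho(y)\,\mathbb EH_g(\mathbf t_x\oplus\mathbf t'_y)=\mathbb E[\deg(\mathbf t)H_g(\mathbf t)]\le MV_g .$$
Equation (1) also gives $\mathbb E\sum_uH_g(\hat a_u)\le dV_g$. Finally, $3+\frac{3K}4(M+d)\le K^4$. ∎

### C.3 Proof of Proposition 10

**Switches.** Let $\eta=1/(8K^4)$, and draw a graph $\bar G$ as in Lemma 8. Declare each vertex a *switch* independently with probability $p=2\eta/(1+\eta)$. Delete each switch by an independent fair coin. By Poisson thinning, the resulting graph $G$ has law $P_n$. The expected number of switches is $n':=2\eta n=n/(4K^4)$.

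Call a switch $z$ *clean* if both of the following hold in $\bar G$:

- its radius-$2L$ ball induces a tree $t_z$ with at most $M$ vertices;
- no other switch lies within distance $4L+1$ of it.

Deleting other switches leaves the ball of a clean switch unchanged. By Lemma 7, keeping $z$ adds exactly $\Psi_g(t_z)$, whatever the other coins show. Condition on $\bar G$, the set of switches, and the coins of the switches that are not clean. Then
$$S_g(G)=S_0+W,\qquad W=\frac12\sum_{z\text{ clean}}\varepsilon_z\Psi_g(t_z),$$
where $S_0$ is fixed and the $\varepsilon_z$ are independent uniform signs. The conditional variance is
$$Y:=\frac14\sum_{z\text{ clean}}\Psi_g(t_z)^2 .$$

**First moment.** Fix a tree $t$ of depth at most $2L$ with $|t|\le M$. In Lemma 8 with $q=1$,
$$\theta\ge1-\frac d{8K}-\frac dK\ge0.9 .$$
Given an occurrence at $z$, count the paths that leave its ball. The expected number of vertices within distance $4L+1$ of $z$ is at most $M\sum_{i=0}^{2L+1}(2d)^i\le K^4$. So another switch lies there with probability at most $pK^4\le1/4$.

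The expected number of clean switches with $t_z=t$ is thus at least $n'\mu_{2L}(t)/2$. Summing over $t$,
$$\mathbb EY\ge\frac{n'V_g}8=\frac{nV_g}{32K^4}.\tag{6}$$
The variance bound follows because $\operatorname{Var}(S_g)\ge\mathbb EY$.

**Second moment.** The balls of two distinct clean switches are disjoint and non-adjacent, so they form an occurrence with $q=2$ and $s\le2M$. Here $\theta\le\exp(1/(4K)+4d^2/K)\le2$. The off-diagonal terms of $\mathbb EY^2$ therefore sum to at most $2(n'V_g/4)^2$. By (6), this is at most $8(\mathbb EY)^2$.

For the diagonal terms we use $|\Psi_g(t_z)|\le2M\le2\tau$. Altogether,
$$\mathbb EY^2\le\tau^2\,\mathbb EY+8(\mathbb EY)^2 .$$
We may assume $\mathbb EY>0$, since otherwise $V_g=0$. By Cauchy–Schwarz,
$$\mathbb E\min\{\tau^2,Y\}\ge\mathbb E\frac{\tau^2Y}{\tau^2+Y}\ge\frac{\tau^2(\mathbb EY)^2}{\mathbb E[Y(\tau^2+Y)]}\ge\frac{\tau^2\,\mathbb EY}{2\tau^2+8\,\mathbb EY}\ge\frac{\min\{\tau^2,\mathbb EY\}}{10}.$$

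**Finishing the proof.** Conditionally, $\mathbb EW^2=Y$ and $\mathbb EW^4\le3Y^2$. The Paley–Zygmund inequality gives $W^2\ge Y/2$ with probability at least $1/12$. By symmetry, this holds together with $WS_0\ge0$ with probability at least $1/24$. In that case $S_g^2\ge Y/2$. Hence
$$\mathbb E\min\{\tau^2,S_g^2\}\ge\frac1{48}\mathbb E\min\{\tau^2,Y\}.$$
Combining this with the preceding bound and (6) proves the second claim. ∎

## D Proof of Theorem 3

We construct a statistic whose covariance with $S_g$ under training equals a weighted test average of $g$. We use the notation of Appendix C.2. On infinite trees, differences of sums are taken term by term, and only finitely many terms are nonzero.

**Lemma 11.** *Let $g$ and $h$ be pattern functions bounded in absolute value by a constant times $1+\deg t$. Then $\operatorname{Cov}_{P_n}(S_g,S_h)/n\to\mathbb E_\mu[g\,D_h]$, where*
$$D_h(t)=\mathbb E\big[S_h(\hat t)-S_h(\hat t-t)\big]-\sum_{\substack{u\in t\\ \mathrm{depth}(u)<L}}\ \sum_y\kappa(x_u,y)\rho(y)\,\mathbb E\Psi_h(\mathbf t_y).$$

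*Proof.* Let $G^\circ$ be a training graph with one extra vertex $z$, whose feature and edges are drawn as usual. The Mecke formula gives
$$\operatorname{Cov}(S_g,S_h)/n=\mathbb E\big[g(T(G^\circ,z))\,(S_h(G^\circ)-\mathbb E_{P_n}S_h)\big].$$
Let $\mathcal B$ be the radius-$L$ ball at $z$, and let $I$ be its vertices at distance less than $L$ from $z$. Given $\mathcal B$, we can generate $G^\circ$ as follows. Draw an independent $G'\sim P_n$, join its vertices to those of $\mathcal B$ with the usual probabilities, and delete the vertices of $G'$ that were joined to $I$. Since $G'$ is independent of $\mathcal B$,
$$\operatorname{Cov}(S_g,S_h)/n=\mathbb E\big[g(T(G^\circ,z))\,(S_h(G^\circ)-S_h(G'))\big].$$

The integrand is bounded by a polynomial in the number of vertices within distance $2L+1$ of $z$ before the deletion. This number has all moments bounded uniformly in $n$, because both $\mathcal B$ and the exploration of $G'$ from each vertex of $\mathcal B$ are dominated by $\mathrm{Poisson}(d)$ branching processes. So the integrand is uniformly integrable.

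By Lemma 8 with $\eta=0$, the law of $\mathcal B$ converges to $\mu$. Given $\mathcal B=t$, the features of the vertices joined to each $u\in t$ converge to independent Poisson processes with intensities $\kappa(x_u,\cdot)\rho(\cdot)$. By Lemma 8 again, their radius-$2L$ balls in $G'$ converge to disjoint, independent branching trees.

In the limit, each deleted vertex with feature $y$ contributes $-\Psi_h(\mathbf t_y)$. Attaching $t$ contributes $S_h(\hat t)-S_h(\hat t-t)$. Taking expectations gives $D_h(t)$. ∎

Taking $h=g$ shows that the limit $\Sigma_g:=\lim_n\operatorname{Var}(S_g)/n$ exists.

**A weight on patterns.** Fix $r>0$. Let $\phi(G)=S_g(G)/|G|$ if this has absolute value at most $r$, and let $\phi(G)=0$ otherwise. For $G\sim Q$ and a uniform vertex $v$, define
$$w(t):=\frac{\mathbb E[\phi(G)\mathbf 1\{T(G,v)=t\}]}{\mu(t)},$$
with $w=0$ off the support of $\mu$. Then $|w|\le Cr$ and $\mathbb E_\mu[wg]=\mathbb E_Q\phi^2$. Cauchy–Schwarz and $\nu_Q\le C\mu$ give $\mathbb E_\mu w^2\le C\,\mathbb E_Q\phi^2$.

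Let $N_{ab}(t)$ count the children $u$ of the root with $(a_u,b_u)=(a,b)$. Define
$$w_1(a,b):=\frac{\mathbb E_\mu[wN_{ab}]}{\mathbb E_\mu N_{ab}},\qquad w_0(x):=\mathbb E\,w(\mathbf t_x|_L),\qquad\bar w(x):=\sum_y\kappa(x,y)\rho(y)w_0(y),$$
with $0/0=0$. The denominator of $w_1$ is symmetric in $(a,b)$ by (1). So is the numerator, because in every graph reversing an edge exchanges $a$ and $b$. Thus $w_1$ is symmetric. For pairs that occur under $\mu$, equation (1) also gives
$$w_1(a,b)=\mathbb E\,w\big((\hat a\oplus b)|_L\big).$$

**The statistic.** Let $h(t)=w(t)-\frac12\sum_uw_1(a_u,b_u)+\bar w(x_{\rm root})$. Writing $w_1(e)$ for the value on the two half-patterns of an edge $e$,
$$S_h(G)=\sum_vw(T(G,v))-\sum_ew_1(e)+\sum_v\bar w(x_v).\tag{7}$$
We claim that $D_h=w$ on the support of $\mu$.

In a rooted tree, pair each non-root vertex $v$ with the edge $e_v$ to its parent. In $\hat t$ or $\mathbf t_y$, take $v$ at depth $j\ge1$, and condition on the truncation at depth $j+L-1\ge L$. This fixes both half-patterns of $e_v$, while the next generation is still drawn from the branching process. By the formula for $w_1$, the term $w(T(\cdot,v))-w_1(e_v)$ has conditional mean zero.

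In the differences that define $D_h$, the paired terms beyond depth $2L$ cancel exactly. The remaining paired terms have mean zero, level by level. So only the root terms and the $\bar w$ terms contribute to the expectation. This gives
$$\mathbb E\Psi_h(\mathbf t_y)=w_0(y)+\bar w(y)-\bar w(y)=w_0(y),$$
$$\mathbb E\big[S_h(\hat t)-S_h(\hat t-t)\big]=w(t)+\sum_{u\in t}\bar w(x_u)-\sum_{u\in t:\ \mathrm{depth}(u)=L}\bar w(x_u).$$
In each line, the subtracted term comes from the roots of the components left by the deletion. Substituting into Lemma 11 proves the claim.

**Finishing the proof.** Lemma 11 now gives $\operatorname{Cov}(S_g,S_h)/n\to\mathbb E_\mu[gw]=\mathbb E_Q\phi^2$. It also gives
$$\Sigma_h=\mathbb E_\mu[hw]=\mathbb E_\mu w^2-\frac12\sum_{a,b}w_1(a,b)^2\,\mathbb E_\mu N_{ab}+\mathbb E_\rho[w_0\bar w]\le(1+d)\,\mathbb E_\mu w^2 .$$
The last step uses $\mathbb E_\rho[w_0\bar w]\le d\,\mathbb E_\rho w_0^2\le d\,\mathbb E_\mu w^2$. By Cauchy–Schwarz for covariances,
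$$(\mathbb E_Q\phi^2)^2\le\Sigma_g\Sigma_h\le\Sigma_g\,(1+d)\,C\,\mathbb E_Q\phi^2 .$$
Letting $r\to\infty$ proves the inequality.

**Tightness.** Take $L=1$, a single feature, $\kappa\equiv d$, and $g(t)=1+d-\frac12\deg t$. Then $S_g=(1+d)|G|-E$, where $E$ is the number of edges. We have $\operatorname{Var}|G|=n$, $\operatorname{Cov}(|G|,E)=dn$ and $\operatorname{Var}E=(d/2+d^2)n$. Hence $\Sigma_g=1+d/2$.

For any $\epsilon\in(0,1)$, some disjoint union of cliques has degree frequencies at most $1+\epsilon$ times the $\mathrm{Poisson}(d)$ probabilities. On this graph, $C=1+\epsilon$ and $S_g/|G|\ge1+d-(1+\epsilon)d/2$. As $\epsilon\to0$, the resulting lower bound on $R_Q(g)/(C\Sigma_g)$ tends to $1+d/2$. ∎

## E Proof of Theorem 4

Regard $g$ as a function of the full features that ignores their hidden part. Proposition 10 applies unchanged.

In Proposition 9, let $\mathcal E_x$ contain only the one-vertex tree. This event has probability at least $e^{-d}$, so $\beta=e^{dK}$ is admissible. Now $b^+=b$, so $A$ and $\tilde g$ depend only on observed features. Inequality (2) therefore holds with coverage defined through observed patterns. The rest of Appendix C.1 is unchanged. ∎

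## F Proofs of Lower Bounds

### F.1 Proof of Proposition 5

Take $\kappa=0$ and features $\{0,\dots,k\}$, with $\rho(i)=1/(mn)$ for $i\ge1$. A test graph is a single vertex. It has each feature $i\ge1$ with probability $C/(mn)$, and feature $0$ otherwise. Then $U_Q(C,K)=0$.

Let $\mathcal F$ consist of all $\{0,1\}$-valued functions of the root feature that vanish at $0$, and draw $f^\star$ uniformly from $\mathcal F$. Each feature $i\ge1$ is absent from the sample with probability $1/e$. In that case, every prediction at $i$ has expected squared error at least $1/4$. Summing over $i$ gives the bound. ∎

### F.2 Proof of Theorem 6

**Training model.** Let $k=\lceil\lambda^{L-1}/2\rceil$. A vertex has a *layer* in $\{0,\dots,2L+1\}$, a *bit* in $\{0,1\}$, and a *tag* in $\{1,\dots,k^2\}$. These are uniform and independent. The layer and tag are observed. The bit is observed only in the end layers $0$ and $2L+1$.

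Put $\lambda_L=1$, and $\lambda_\ell=\lambda$ for $\ell\ne L$. Between vertices in layers $\ell$ and $\ell+1$ with equal bits, set $\kappa=(4L+4)\lambda_\ell$. Set $\kappa=0$ for all other pairs. The mean degree between layers $\ell$ and $\ell+1$ is then $\lambda_\ell$. We have $d=(4L+4)\lambda\le8\lambda^2$, so $(2d)^{2L+2}\le K\le\lambda^{12L}$.

**Hypotheses.** For a vertex $v$ in layer $L$, let $\Gamma(v)$ be the set of layer-$1$ vertices reached from $v$ by descending one layer at each step. We use two terms.

- The vertex $v$ is *rich* if it has exactly one neighbor in layer $L+1$ and $\Gamma(v)$ contains at least $k$ distinct tags.
- The vertex $v$ is *lit* if some vertex of $\Gamma(v)$ has a layer-$0$ neighbor with bit $1$.

Define both terms in layer $L+1$ by the reflection $\ell\mapsto2L+1-\ell$. A *bridge* is an edge between two rich vertices.

Let $g=1$ at lit bridge endpoints in layer $L$, let $g=-1$ at lit bridge endpoints in layer $L+1$, and let $g=0$ elsewhere. Because $L\ge2$, the depth-$L$ pattern determines $g$. Take $\mathcal F=\{\frac12,\frac{1+g}2\}$.

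**Graph-level labels almost always agree.** In a training graph, the bit is constant on each component. If $S_g\ne0$, some bridge has exactly one lit endpoint. So some rich vertex with bit $1$ is not lit.

Condition on the subgraph on layers $1,\dots,2L$, which determines richness. For a rich vertex $v$ with bit $1$, the number of end-layer vertices adjacent to $\Gamma(v)$ is Poisson. Since $kd\le n$, its mean is at least
$$\frac n{4L+4}\big(1-(1-d/n)^k\big)\ge\frac{\lambda k}2\ge\frac{\lambda^L}4 .$$
A union bound over vertices gives
$$P_n(S_g\ne0)\le n\,e^{-\lambda^L/4}\le n\,e^{-K^{1/12}/4}.\tag{8}$$

**Test graphs.** Put $N$ vertices in each layer, with independent uniform tags. Give layer $0$ the bit $1$, and give layer $2L+1$ the bit $0$. Let $\Delta=8\lambda^2$.

For each $\ell$ independently, draw $N$ independent degrees from $\mathrm{Poisson}(\lambda_\ell)$ conditioned to be at most $\Delta$. Assign them to layer $\ell$, and assign them in uniformly random order to layer $\ell+1$. Match the half-edges uniformly and merge parallel edges. Call the resulting law $Q_N$. All degrees are at most $2\Delta$, so all patterns have at most $K$ vertices.

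**Coverage.** Exploring a pattern samples boundedly many half-edges, so collisions have vanishing probability as $N\to\infty$. By the law of large numbers, $\nu_{Q_N}$ converges to the pattern law $\nu_\infty$ of a layered branching process. Its offspring counts are the Poisson variables above, conditioned to be at most $\Delta$, or at most $\Delta-1$ toward the parent's layer.

Let $\nu^\circ$ be the same law without conditioning. Each conditioning event fails with probability at most
$$(e\lambda/\Delta)^\Delta\le(4\lambda)^{-4\lambda^2}\le K^{-2}.$$
A pattern involves at most $2K$ such events, so $\nu^\circ\ge(1-2/K)\nu_\infty$.

No pattern reaches both end layers. Under $\nu^\circ$, a pattern rooted in a layer $\ell\le L$ has the law of a training pattern rooted in layer $\ell$ with bit $1$. For $\ell>L$, the same holds with bit $0$. Thus $\nu^\circ\le2\mu$, and $\nu_\infty\le2.5\mu$.

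Only finitely many patterns can occur in the test graphs, and each has positive probability under $\mu$. For all large $N$, we therefore have $\nu_{Q_N}\le3\mu$ and $U_{Q_N}(3,K)=0$.

**The hypotheses differ on test graphs.** No test vertex in layer $L+1$ is lit, so $g\ge0$ on test graphs. Consider a root in layer $L$ under $\nu^\circ$.

- With probability $e^{-2}$, it has exactly one neighbor in layer $L+1$, and that neighbor has no other neighbor in layer $L$.
- On each side, $|\Gamma|$ has mean $\lambda^{L-1}$ and variance at most $\lambda^{2L-2}/(\lambda-1)$. By Chebyshev's inequality, $|\Gamma|\ge k$ with probability at least $2/3$.
- Any $k$ tags are distinct with probability at least $1/2$.
- A rich root is lit with probability at least $1-e^{-\lambda k}\ge0.9$.

The two sides are independent, so $g=1$ with probability at least $0.9e^{-2}/9\ge1/75$. Hence $\mathbb E_{\nu^\circ}g\ge1/(225L)$. The laws $\nu^\circ$ and $\nu_\infty$ are within $2/K$ in total variation. For $Q=Q_N$ with $N$ large, this gives
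$$\mathbb E_{\nu_Q}g\ge\frac1{250L},\qquad\text{and therefore}\qquad R_Q(g/2)^{1/2}\ge\frac1{500L}.\tag{9}$$

**Proof of (b).** By (9) and the triangle inequality, no predictor has risk below $(1000L)^{-2}$ for both targets. Run the learner under both targets, with the same graphs and the same internal randomness. Both runs succeed with probability greater than $1/2$, so the labels must differ with probability greater than $1/2$. By (8), this requires $mn\,e^{-K^{1/12}/4}\ge1/2$.

**Proof of (a).** Coverage and (9) give $\mu(g\ne0,\ |t|\le K)\ge1/(750L)$. Apply Lemma 8 to the full features, with $\eta=0$, $q=1$ and $r=L$. The expected number of vertices with $g\ne0$ in one training graph is at least $n/(1500L)$.

This number is at most $|G|$, and $\mathbb E|G|^2\le2n^2$. By Cauchy–Schwarz, it is positive with probability $\Omega(L^{-2})$. The label of any such vertex identifies the target, so $O(L^2\log(2/\delta))$ graphs suffice. ∎
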